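# A Sharp Regularization Threshold for Simplified Copositive and Lagrangian Relaxations of Mixed-Binary Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim and Kojima gave Lagrangian, completely positive and copositive relaxations, with a penalty parameter $\lambda$, for linearly constrained quadratic optimization problems (QOPs) in nonnegative and binary variables. They proved convergence under boundedness assumptions. We assume only that the QOP has an optimal solution, and add a diagonal term of weight $\tau/\lambda$, which does not change the size of the three problems. We identify a finite threshold $\tau^*\ge0$. For $\tau>\tau^*$, their common value converges to the optimal value with error $O(1/\lambda)$, although not necessarily from below. For $\tau<\tau^*$, it tends to $-\infty$. The original relaxations converge if and only if $\tau^*=0$. In that case their error is, for large $\lambda$, exactly a sum of simple fractions, whose number is at most the rank of the constraint matrix. With a weighted penalty, the threshold theorem extends to polynomial objective functions of any degree whose constrained minimum is attained.

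**Key words.** Nonconvex quadratic optimization, copositive relaxation, Lagrangian relaxation, Tikhonov regularization, duality gap.

**AMS Classification.** 90C20, 90C25, 90C26

## 1 Introduction

We study QOPs with linear equality constraints in nonnegative and binary variables. Burer [5] reformulated them as completely positive programming (CPP) problems. Arima, Kim and Kojima [2] merged all constraints into one penalty term. This gave three relaxations: a QOP over the nonnegative orthant, a CPP problem with one equation, and a copositive programming (CP) problem in one variable. Their main theorem says that the common value $\zeta(\lambda)$ converges to the optimal value $\zeta^*$ under either of the following conditions.

(a) The feasible region is bounded.

(b) The matrix of the objective function is copositive-plus, and the optimal solutions form a bounded set.

Convergence is equivalent to a zero gap in copositive duality, which has since been studied in several papers. Bomze, Cheng, Dickinson and Lisser [3] compared the duals of different reformulations, and Brown et al. [4] treated Burer's dual for bounded regions. Chieu, Jeyakumar and Li [6] proved a zero gap when the quadratic form of the objective is positive on all nonzero recession directions. The results of Kim and Kojima [14] apply when the CPP problem has a nonempty bounded optimal set. Cifuentes, Dey and Xu [7] covered all convex objective functions, and gave a nonconvex example with an infinite gap. Thus the assumptions in [2] cannot simply be deleted.

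Our first result is a convergence theorem for *every* QOP in the class that has an optimal solution. We add $\epsilon\|u\|^2$ to the Lagrangian function and determine the threshold $\tau^*$ for the product $\lambda\epsilon$ that separates convergence from divergence to $-\infty$. It follows that a rule $\epsilon=\epsilon(\lambda)$ works for all these QOPs exactly when $\epsilon\to0$ and $\lambda\epsilon\to\infty$. The regularized values need not be lower bounds. However, we show by an example that no quadratic correction that vanishes on the feasible region can replace the added term.

Our second result concerns the original relaxations. They converge exactly when $\tau^*=0$, which is a sign condition on recession directions. We then obtain a closed form for $\zeta(\lambda)$ for large $\lambda$, with an explicit range of validity for integer data.

Several ideas come from earlier work. The added term is Tikhonov regularization [18], and Tsuchiya et al. [19] studied two-parameter perturbations of semidefinite programs with duality gaps. The link between penalty errors and Lagrange multipliers is classical under regularity conditions [11]. Lemma 4.2 computes a second-order epigraphical limit, in the spirit of [17, Chapter 13]. The qualitative criterion in Theorem 3.2 (v) can also be deduced from the description of feasible directions of the copositive cone by Dickinson and Hildebrand [9]; see [1] for a semidefinite analogue. That description does not give the threshold, the rates or the closed form.

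Section 2 fixes notation, and Section 3 states the results. Sections 4 and 5 contain the main proofs. Section 6 discusses the doubly nonnegative relaxation.

## 2 Notation and symbols

Let $n=1+m$. A vector in $\mathbb R^n$ is written $x=(x_0,u)$ with $u\in\mathbb R^m$. Norms and distances are Euclidean, and

$$
\begin{array}{rcl}
\mathbb C&=&\text{the cone of symmetric }n\times n\text{ matrices }M\text{ with }x^TMx\ge0\text{ for all }x\ge0,\\
\mathbb C^*&=&\text{the convex hull of }\{xx^T:x\in\mathbb R^n_+\},\\
M\bullet X&=&\text{the trace of }MX,\\
e&=&\text{the vector of ones},\\
H_0,\ I_0&=&\mathrm{diag}(1,0,\dots,0),\ \mathrm{diag}(0,1,\dots,1).
\end{array}
$$

A copositive matrix $M$ is *copositive-plus* if $d\ge0$ and $d^TMd=0$ imply $Md=0$.

We use two classical theorems. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there (Frank and Wolfe [12]). The distance from a point to a nonempty polyhedron $\{y:By\le a\}$ is at most a constant times the violation of the inequalities, where the constant depends only on $B$ (Hoffman [13]).

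## 3 Main results

### 3.1 The QOP and its threshold

Let $Q_0$ be symmetric. We take the QOP in the form used in [2]:

$$
\begin{array}{ll}
\text{minimize}&f(u)=u^TQ_0u+2c^Tu\\
\text{subject to}&u\in\mathbb R^m_+,\quad Au+b=0,\quad u_iu_{i+r}=0\ \ (i=1,\dots,r).
\end{array}\tag{1}
$$

Here $r\ge0$, and the system $Au+b=0$ includes the equations $u_i+u_{i+r}-1=0$ $(i\le r)$. Hence $u_1,\dots,u_{2r}$ are binary. **Throughout, the set $S^*$ of optimal solutions is assumed to be nonempty.**

Define symmetric matrices $Q$ and $H_1$ by

$$
x^TQx=u^TQ_0u+2x_0c^Tu,\qquad h(x)=x^TH_1x=\|Au+bx_0\|^2+\sum_{i=1}^ru_iu_{i+r},
$$

and put $g(u)=h(1,u)$. Then $H_1\in\mathbb C$, and the feasible region is $\{u\ge0:g(u)=0\}$.

For $d\ge0$, we have $h(0,d)=0$ if and only if $Ad=0$. In that case $d_1=\dots=d_{2r}=0$ and $H_1(0,d)=0$. Adding a nonnegative multiple of such a $d$ preserves feasibility, so $d^TQ_0d\ge0$. Let

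$$
D=\{d\ge0:Ad=0,\ d^TQ_0d=0\},\qquad \varphi(x)=x^TQx-\zeta^*x_0^2 .
$$

Thus $\varphi\ge0$ on $Y=\{x\ge0:h(x)=0\}$. The set $Z=\{x\in Y\setminus\{0\}:\varphi(x)=0\}$ consists of the positive multiples of $(1,u)$ with $u\in S^*$, and of the vectors $(0,d)$ with $0\ne d\in D$. For $x\in Z$, define

$$
\begin{aligned}
T(x)&=\{z\in\mathbb R^n: z_i\ge0\text{ if }x_i=0,\ \ z_i=0\text{ if }(H_1x)_i>0\},\\
\kappa(x)&=\sup\{-\nabla\varphi(x)^Tz-h(z):z\in T(x)\}\ \ge0 .
\end{aligned}\tag{2}
$$

The *threshold* is

$$
\tau^*=\sup\{\kappa(0,d):d\in D,\ \|d\|=1\},\qquad \tau^*=0\ \text{ if }D=\{0\}.\tag{3}
$$

Since $\nabla\varphi(0,d)=2(c^Td,\,Q_0d)$, this formula does not involve $\zeta^*$. For example, when $r=0$, duality for convex QOPs gives

$$
\kappa(0,d)=\min\{\|y\|^2:Q_0d+A^Ty\ge0,\ c^Td+b^Ty\ge0\}.
$$

### 3.2 A two-parameter QOP over the nonnegative orthant

For $\lambda>0$ and $\epsilon\ge0$, let

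$$
\zeta(\lambda,\epsilon)=\inf\{f(u)+\lambda g(u)+\epsilon\|u\|^2:u\in\mathbb R^m_+\}.\tag{4}
$$

The relaxation in [2] has the value $\zeta(\lambda)=\zeta(\lambda,0)$, which is nondecreasing in $\lambda$ and at most $\zeta^*$.

**Theorem 3.1.** *The threshold $\tau^*$ is finite, and the following assertions hold.*

*(i) If $\tau>\tau^*$, then*

$$
\lim_{\lambda\to\infty}\lambda\big(\zeta(\lambda,\tau/\lambda)-\zeta^*\big)=\min_{u\in S^*}\big(\tau\|u\|^2-\kappa(1,u)\big),
$$

*where the minimum is finite and attained.*

*(ii) If $0\le\tau<\tau^*$, there is a $\delta>0$ such that $\zeta(\lambda,\tau/\lambda)\le\zeta^*-\delta\lambda$ for all large $\lambda$.*

*(iii) Let $\epsilon=\epsilon(\lambda)\to0$ and $\liminf\lambda\epsilon>\tau^*$ as $\lambda\to\infty$. Then $|\zeta(\lambda,\epsilon)-\zeta^*|=O(\epsilon)$. For all large $\lambda$, problem (4) has optimal solutions, and they lie in a bounded set independent of $\lambda$. Their accumulation points as $\lambda\to\infty$ belong to $S^*$. If $\lambda\epsilon\to\infty$, these points minimize $\|u\|^2$ over $S^*$.*

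*(iv) A function $\epsilon(\lambda)\ge0$ gives $\zeta(\lambda,\epsilon(\lambda))\to\zeta^*$ for every QOP (1) with an optimal solution if and only if $\epsilon(\lambda)\to0$ and $\lambda\epsilon(\lambda)\to\infty$.*

For instance, $\epsilon=(\log\lambda)/\lambda$ always gives an error $O((\log\lambda)/\lambda)$. This choice requires no knowledge of $\tau^*$ or of the size of an optimal solution.

At $\tau=\tau^*$, every limit in $[-\infty,\zeta^*]$ can occur. To see this, we extend the example of [7] to

$$
\text{minimize }\ u_1^2-u_2^2+\alpha(u_1-u_2)^2+2\beta(u_1-u_2)\quad\text{subject to }\ u\ge0,\ u_1-u_2=0,\tag{5}
$$

with $\beta\ge0$. Here $\zeta^*=0$ and $\tau^*=\max_s(-\sqrt2s-s^2)=1/2$. Let $\epsilon=1/(2\lambda)$ with $\lambda$ large. The matrix of the quadratic part of (4) has positive diagonal entries, negative off-diagonal entries, and determinant $\Delta=2\alpha\epsilon+\epsilon^2$. If $\alpha<0$, it is not copositive, and the value is $-\infty$. If $\alpha>0$, the minimizer is $\beta(1-\epsilon,1+\epsilon)/\Delta$, and the value $-2\beta^2/(2\alpha+\epsilon)$ tends to $-\beta^2/\alpha$.

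The next theorem shows that this behavior requires $\tau^*>0$. We replace (a) and (b) by the following condition.

(c) $Q_0d\ge0$ and $c^Td\ge0$ for every $d\in D$.

**Theorem 3.2.**

*(v) The following are equivalent: condition (c); $\tau^*=0$; $\zeta(\lambda)>-\infty$ for some $\lambda$; $\zeta(\lambda)\to\zeta^*$.*

*(vi) Assume (c). There are an integer $s$ with $0\le s\le\operatorname{rank}A$, positive numbers $\gamma_j$ and distinct real numbers $\mu_j$ such that, for all large $\lambda$,*

$$
\zeta(\lambda)=\zeta^*-\sum_{j=1}^s\frac{\gamma_j}{\lambda+\mu_j},\qquad\text{where}\quad\sum_{j=1}^s\gamma_j=\max_{u\in S^*}\kappa(1,u).\tag{6}
$$

*The optimal solutions of (4) with $\epsilon=0$ lie uniformly within distance $O(1/\lambda)$ of $S^*$, even if $S^*$ is unbounded.*

*(vii) Assume (c). If $2Q$ and $2H_1$ are integer matrices with entries of absolute value at most $U\ge1$, then (6) holds for every $\lambda>2(2nU)^{2n}$.*

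In particular, under (c), the values of $\zeta$ at any $2\operatorname{rank}A+1$ distinct points in the range of (6) determine $\zeta^*$ exactly, by rational interpolation.

Condition (c) holds if $D=\{0\}$. This covers (a) and the conditions quoted from [4, 6, 14]. It also holds whenever $Q_0$ is copositive-plus, and in particular when $Q_0$ is positive semidefinite. Indeed, $d\in D$ then gives $Q_0d=0$, so $\zeta^*\le f(u^*+d)=\zeta^*+2c^Td$ for $u^*\in S^*$. Hence the boundedness requirement in (b) is unnecessary. The QOP $\min\{u_1u_2-u_1^2:u\ge0,\ u_1=1\}$ satisfies (c), but none of these earlier conditions.

When (c) fails, additional multipliers cannot in general replace the regularization. Consider nonnegative variables $t,u_i,v_i$ with $u_i+v_i=t$ $(i=1,2,3)$, and

$$
f=t^2-t(u_1+u_2+u_3)+u_1u_2+u_1u_3+u_2u_3 .
$$

On the feasible cone, $tf=u_1u_2u_3+v_1v_2v_3$, so $\zeta^*=0$. We claim that no quadratic function that agrees with $f$ on this cone is bounded below on $\mathbb R^7_+$.

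Otherwise, its quadratic part has a copositive matrix $P$, and equals $f$ on the span of the cone. For $J\subset\{1,2,3\}$ with $|J|\in\{1,2\}$, let $y^J$ be the feasible point with $t=1$ and $u$ the indicator vector of $J$. Since $f(y^J)=0$, the vector $Py^J$ vanishes on the support of $y^J$. Differentiation within the span gives

$$
2(Py^J)_{u_1}-2(Py^J)_{v_1}=u_2+u_3-1 .
$$

Thus $(Py^J)_{v_1}$ equals $1/2$ for $J=\{1\}$, and equals $0$ for the other five sets. This contradicts $y^{\{1\}}+y^{\{2,3\}}=y^{\{2\}}+y^{\{1,3\}}$.

### 3.3 The CPP and CP problems

The conic forms of (4) are

$$
\inf\{(Q+\lambda H_1+\epsilon I_0)\bullet X:\ X_{00}=1,\ X\in\mathbb C^*\},\tag{7}
$$

$$
\sup\{y_0:\ Q+\lambda H_1+\epsilon I_0-y_0H_0\in\mathbb C\}.\tag{8}
$$

By homogeneity and continuity, $y_0$ is feasible in (8) exactly when $y_0\le\zeta(\lambda,\epsilon)$. Weak duality and the matrices $X=(1,u)(1,u)^T$ then show that (7) has the same value. Hence all statements on optimal values in Theorems 3.1 and 3.2 apply to (7) and (8).

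We next consider two unregularized duals. The dual in [2] is

$$
\sup\{y_0:\ Q-y_0H_0+y_1H_1\in\mathbb C,\ \ y_0,y_1\in\mathbb R\}.\tag{9}
$$

*Burer's dual* maximizes $y_0$ subject to $f+\ell\ge y_0$ on $\mathbb R^m_+$. Here $\ell$ ranges over the linear span $\mathcal L$ of the functions $a_k^Tu+b_k$, $(a_k^Tu)^2-b_k^2$ and $u_i(1-u_i)$ $(i\le r)$, where $a_k^T$ are the rows of $A$.

**Theorem 3.3.**

*(viii) If (c) holds, both duals have the value $\zeta^*$. Otherwise both are infeasible.*

*(ix) Problem (9) has an optimal solution if and only if (c) holds and $\kappa(1,u)=0$ for all $u\in S^*$.*

*Proof of (viii):* The value of (9) is $\sup_\lambda\zeta(\lambda)$, so (v) settles this dual.

On $\mathbb R^m_+$, we have $u_i\le1+\sqrt{g(u)}$ for $i\le r$. Hence every $\ell\in\mathcal L$ is bounded there by a multiple of $1+g$. If Burer's dual is feasible, it follows that some $\zeta(\lambda)$ is finite, and (c) holds.

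Conversely, assume (c). Put $\rho_i=u_i+u_{i+r}-1$. For $u\ge0$ and $\delta>0$,

$$
u_iu_{i+r}-u_i(1-u_i)=u_i\rho_i\le|\rho_i|+\rho_i^2\le\delta+\Big(1+\frac1{4\delta}\Big)\rho_i^2 .
$$

Since $\|Au+b\|^2\in\mathcal L$, we obtain $g\le r\delta+\ell$ for some $\ell\in\mathcal L$. The value of Burer's dual is therefore at least $\zeta(\lambda)-\lambda r\delta$. Let $\delta\to0$ and then $\lambda\to\infty$, and use weak duality. ∎

*Proof of (ix):* By (viii), attainment means that $\zeta(\lambda)=\zeta^*$ for all large $\lambda$. This holds exactly when (c) holds and the sum in (6) is empty. ∎

### 3.4 Polynomial objective functions

Let $f$ in (1) now be any polynomial of degree at most $p$, where $p\ge2$, and continue to assume $S^*\neq\emptyset$. Let $\bar f$ be the form of degree $p$ with $\bar f(1,u)=f(u)$, and put $w(x)=(e^Tx)^{p-2}$. We replace (4) by

$$
\zeta(\lambda,\epsilon)=\inf\big\{f(u)+w(1,u)\big(\lambda g(u)+\epsilon\|u\|^2\big):u\ge0\big\},\tag{10}
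$$

whose objective function still has degree at most $p$. Define $Z$, $\kappa$ and $\tau^*$ as before, using

$$
\varphi(x)=\frac{\bar f(x)-\zeta^*x_0^p}{w(x)},\qquad D=\{d\ge0:Ad=0,\ \bar f(0,d)=0\}.
$$

Again $\varphi\ge0$ on $Y\setminus\{0\}$, because $\bar f(0,d)=\lim_{t\to\infty}f(u^*+td)/t^p\ge0$ for $(0,d)\in Y$ and $u^*\in S^*$.

**Theorem 3.4.** *In this setting $\tau^*$ is finite, and assertions (i), (ii) and (iii) hold for (10) with two changes. The functions minimized over $S^*$ in (i) and (iii) are multiplied by $w(1,u)$, and $\delta\lambda$ in (ii) becomes $\delta\lambda^{p-1}$.*

## 4 Proofs of Theorems 3.1 and 3.4

We work in the setting of Section 3.4. The quadratic case is $p=2$ and $w=1$.

### 4.1 Two lemmas

The lemmas use only that $H_1$ is copositive, and that $\varphi$ is continuously differentiable on $\{x:e^Tx>0\}$ and nonnegative on $Y\setminus\{0\}$.

Every $x\in Y$ minimizes $h$ on $\mathbb R^n_+$. Therefore $H_1x\ge0$, and $I(x)=\{i:(H_1x)_i>0\}$ is disjoint from the support of $x$. In particular, $Y$ is the union of the finitely many polyhedral cones

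$$
Y_J=\{x\ge0:\ x_i=0\ (i\notin J),\ \ (H_1x)_i=0\ (i\in J)\}.
$$

The first lemma is a known error bound (see [16]). We include a short proof.

**Lemma 4.1.** *There is a constant $C$ such that $\operatorname{dist}(x,Y)\le C\sqrt{h(x)}$ for all $x\ge0$.*

*Proof.* We use induction on the order of $H_1$; order one is trivial. By homogeneity and compactness, it suffices to find a constant near each nonzero $\bar x\ge0$. This is immediate if $\bar x\notin Y$.

Let $\bar x\in Y$. For $x\ge0$ near $\bar x$, put $t=\min\{x_i/\bar x_i:\bar x_i>0\}\ge1/2$. Write $x=t\bar x+v+v'$, where $v\ge0$ is supported on $I(\bar x)$ and $v'\ge0$ on its complement. Then

$$
h(x)=2t\,v^TH_1\bar x+h(v+v').
$$

Both terms are nonnegative. Hence $\|v\|=O(h(x))$ and $h(v')\le h(v+v')+O(\|v\|)=O(h(x))$.

By the choice of $t$, the vector $v'$ has a zero component. Apply the induction hypothesis to the principal submatrix on its support. This gives $y\in Y$, supported within the support of $v'$, with $\|v'-y\|=O(\sqrt{h(x)})$. Since $y^TH_1\bar x=0$, the point $t\bar x+y$ belongs to $Y$. Its distance from $x$ is $O(\sqrt{h(x)})$. ∎

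Put $\Phi_\lambda=\lambda^2h+\lambda\varphi$.

**Lemma 4.2.**

*(A) If $x\in Z$ and $z\in T(x)$, then $x+z/\lambda\ge0$ for large $\lambda$, and $\Phi_\lambda(x+z/\lambda)\to\nabla\varphi(x)^Tz+h(z)$.*

*(B) Let $0\le x^k\to x\ne0$ and $\lambda_k\to\infty$. If $x\notin Z$, then $\Phi_{\lambda_k}(x^k)\to\infty$. If $x\in Z$, then $\liminf\Phi_{\lambda_k}(x^k)\ge-\kappa(x)$.*

*(C) The function $\kappa$ is finite and upper semicontinuous on $Z$.*

*Proof.* For $z\in T(x)$ we have $z^TH_1x=0$, so $\lambda^2h(x+z/\lambda)=h(z)$. This gives (A).

Near $x\in Z$, Lemma 4.1 and the Lipschitz continuity of $\varphi$ give $\varphi\ge-L\sqrt h$ on the orthant, for some $L$. Thus $\Phi_\lambda\ge-L^2/4$ there, and (A) shows that $\kappa(x)\le L^2/4<\infty$.

We turn to (B). If $x\notin Z$, then $h(x)>0$ or $\varphi(x)>0$, and the claim is clear. Let $x\in Z$ and $a=\nabla\varphi(x)$. Fix $\delta\in(0,1)$, and put

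$$
\psi(y)=\varphi(y)-(1-\delta)a^T(y-x).
$$

We first show that $\psi\ge0$ on $Y$ near $x$. Only the cones $Y_J$ that contain $x$ matter. On such a cone, $a^T(y-x)\ge0$ by first-order optimality of $x$. By Hoffman's theorem, there is a $K>0$ such that each $y\in Y_J$ has a corresponding $y'\in Y_J$ with

$$
a^T(y'-x)=0,\qquad\|y-y'\|\le Ka^T(y-x).
$$

If $y$ is close to $x$, then $\|\nabla\varphi-a\|\le\delta/K$ on the segment from $y$ to $y'$. Hence

$$
\varphi(y)\ge\varphi(y)-\varphi(y')\ge a^T(y-y')-\frac\delta K\|y-y'\|\ge(1-\delta)a^T(y-x),
$$

as claimed.

Since $\nabla\psi(x)=\delta a$, the function $\psi$ has Lipschitz constant $\delta(\|a\|+1)$ near $x$. By Lemma 4.1, $\psi(x^k)\ge-\delta C_1\sqrt{h(x^k)}$ for large $k$, where $C_1=C(\|a\|+1)$ does not depend on $\delta$. Put $z=\lambda_k(x^k-x)$. The inequality $t^2-C_1t\ge-C_1^2/4$ with $t=\lambda_k\sqrt{h(x^k)}$ yields

$$
\Phi_{\lambda_k}(x^k)\ge(1-\delta)\big(\lambda_k^2h(x^k)+a^Tz\big)-\delta C_1^2/4.\tag{11}
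$$

Split $z=z'+z''$, with $z''$ supported on $I(x)$ and $z'$ on its complement. Then $z''\ge0$, $z'\in T(x)$, and

$$
\lambda_k^2h(x^k)+a^Tz=\big(h(z')+a^Tz'\big)+(z'')^T\big(2\lambda_kH_1x+H_1(z+z')+a\big).
$$

The first term is at least $-\kappa(x)$. The second is nonnegative for large $k$, because $\|z\|=o(\lambda_k)$ and $H_1x$ is positive on $I(x)$. Letting $k\to\infty$ and then $\delta\to0$ in (11) proves (B).

Finally, let $x^k\to x$ in $Z$. By (A), there are $\lambda_k\ge k$ and $y^k\ge0$ with $\|y^k-x^k\|\le1/k$ and $\Phi_{\lambda_k}(y^k)\le-\kappa(x^k)+1/k$. Now (B) gives $\limsup\kappa(x^k)\le\kappa(x)$. ∎

### 4.2 Proof of assertion (i)

Lemma 4.2 (C) and compactness show that $\tau^*<\infty$. Our function $\varphi$ is positively homogeneous of degree two, so $\kappa(tx)=t^2\kappa(x)$ for $t>0$. Define

$$
\sigma(\tau)=\inf_{u\in S^*}w(1,u)\big(\tau\|u\|^2-\kappa(1,u)\big).
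$$

The function being minimized is finite and lower semicontinuous on the closed set $S^*$. If $u^k\in S^*$ and $\|u^k\|\to\infty$, every accumulation point of $(1,u^k)/\|u^k\|$ is a unit vector $(0,d)\in Z$. Thus $\limsup\kappa(1,u^k)/\|u^k\|^2\le\tau^*$. For $\tau>\tau^*$ the function is therefore coercive, and $\sigma(\tau)$ is finite and attained.

By definition,

$$
\lambda\big(\zeta(\lambda,\tau/\lambda)-\zeta^*\big)=\inf_{u\ge0}w(1,u)\big(\Phi_\lambda(1,u)+\tau\|u\|^2\big).\tag{12}
$$

Let $x=(1,u)$ with $u\in S^*$. Euler's identity gives $\nabla\varphi(x)^Tx=0$. Adding a multiple of $x$ to $z\in T(x)$ therefore preserves both membership in $T(x)$ and the value in (2). So we may restrict (2) to $z_0=0$. Substituting $x+z/\lambda$ into (12) and using Lemma 4.2 (A), we obtain

$$
\limsup_{\lambda\to\infty}\lambda\big(\zeta(\lambda,\tau/\lambda)-\zeta^*\big)\le\sigma(\tau)\qquad\text{for every }\tau\ge0.\tag{13}
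$$

By homogeneity and continuity, the quantity (12) is at least a real number $\sigma$ if and only if

$$
w(x)\big(\Phi_\lambda(x)+\tau\|u\|^2\big)\ge\sigma x_0^p\qquad\text{for all nonzero }x=(x_0,u)\ge0.\tag{14}
$$

Let $\tau>\tau^*$ and $\sigma<\sigma(\tau)$. Suppose that (14) fails for a sequence $\lambda_k\to\infty$ at unit vectors $x^k$. We may assume $x^k\to x=(x_0,u)$. Lemma 4.2 (B) gives $x\in Z$ and

$$
w(x)\big(\tau\|u\|^2-\kappa(x)\big)\le\sigma x_0^p .
$$

If $x_0=0$, this implies $\tau\le\tau^*$. If $x_0>0$, division by $x_0^p$ gives $\sigma(\tau)\le\sigma$. Both are impossible, so (14) holds for all large $\lambda$. Together with (13), this proves (i).

### 4.3 Proof of assertion (ii)

Choose a unit vector $x=(0,d)\in Z$ and $z\in T(x)$ with $\nabla\varphi(x)^Tz+h(z)+\tau<0$. By Lemma 4.2 (A), there is a $\delta_1>0$ such that the left side of (14) at $x+z/\lambda$ is at most $-\delta_1$ for all large $\lambda$.

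Choose $\delta>0$ with $\delta z_0^p<\delta_1$, and take $\sigma=-\delta\lambda^p$. The right side of (14) at the same point is $-\delta z_0^p>-\delta_1$. Thus (14) fails, and $\zeta(\lambda,\tau/\lambda)<\zeta^*-\delta\lambda^{p-1}$.

### 4.4 Proof of assertion (iii)

Fix $\tau$ with $\tau^*<\tau<\liminf\lambda\epsilon$. Also fix $\sigma<\sigma(\tau)$ and $u^*\in S^*$, and put $R(u)=w(1,u)\|u\|^2$. By (i), for large $\lambda$ the objective function of (10) is at least

$$
\zeta^*+\sigma/\lambda+(\epsilon-\tau/\lambda)R(u).
$$

It is therefore coercive, and has a minimizer. Its value at $u^*$ is $\zeta^*+\epsilon R(u^*)$. Since $1/\lambda=O(\epsilon)$, the error is $O(\epsilon)$. Moreover, every minimizer $u$ satisfies

$$
\Big(1-\frac\tau{\lambda\epsilon}\Big)R(u)\le R(u^*)-\frac\sigma{\lambda\epsilon}.\tag{15}
$$

Hence the minimizers are uniformly bounded. They also satisfy $f(u)+\lambda g(u)\le\zeta^*+\epsilon R(u^*)$. Every accumulation point $\bar u$ thus has $g(\bar u)=0$ and $f(\bar u)\le\zeta^*$, so $\bar u\in S^*$. If $\lambda\epsilon\to\infty$, then (15) gives $R(\bar u)\le R(u^*)$ for every $u^*\in S^*$. This completes the proof of Theorem 3.4.

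### 4.5 Proof of assertion (iv)

Sufficiency follows from (iii). For necessity, first minimize $0$ subject to $u_1=1$. The value of (4) is $\lambda\epsilon/(\lambda+\epsilon)\ge\frac12\min\{\lambda,\epsilon\}$, so convergence forces $\epsilon\to0$.

Next suppose that $\lambda\epsilon(\lambda)\le\tau<\infty$ along a sequence $\lambda\to\infty$. Multiplying the objective function of (5) by $\theta>0$ changes its threshold to $\theta^2/2$. Choose $\theta^2/2>\tau$. By (ii) and monotonicity in $\epsilon$, the values tend to $-\infty$ along that sequence. ∎

## 5 Proof of Theorem 3.2

### 5.1 Quadratic penalties on a polyhedron

**Lemma 5.1.** *Let $f$ and $g$ be any polynomials of degree at most two, and let $P$ be a polyhedron on which $g$ is nonnegative and has a zero. Assume that $\eta(\lambda)=\inf_P(f+\lambda g)$ is finite for some $\lambda$. Let $\eta^*$ and $S$ be the optimal value and the optimal set of $\inf\{f(u):u\in P,\ g(u)=0\}$. Then:*

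1. *For large $\lambda$, $\eta(\lambda)=\eta^*-\sum_{j=1}^s\gamma_j/(\lambda+\mu_j)$, with $\gamma_j>0$ and distinct $\mu_j$.*
2. *Some face $E$ of $P$ meets $S$, satisfies $g\ge0$ on its affine hull $\operatorname{aff}E$, and is such that the Hessian of $g$ on $\operatorname{aff}E$ has rank at least $s$.*
3. *The minimizers of $f+\lambda g$ on $P$ lie uniformly within $O(1/\lambda)$ of $S$. Some sequence of minimizers, with $\lambda\to\infty$, converges to a point of $S$.*

*Proof.* For large $\lambda$, minimizers exist by the Frank–Wolfe theorem. For a face $E$, let $\Lambda_E$ be the set of $\lambda$ for which a minimizer lies in the relative interior of $E$. There are finitely many faces, so only those with $\Lambda_E$ unbounded above matter. Fix such a face.

A local minimizer of a quadratic function on an affine space is global. Hence $f+\lambda g\ge\eta(\lambda)$ on all of $\operatorname{aff}E$ for $\lambda\in\Lambda_E$. Since $\eta$ is nondecreasing, dividing by $\lambda\to\infty$ shows that $g\ge0$ on $\operatorname{aff}E$.

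Fix $\lambda_1\in\Lambda_E$. Both $g$ and $f+\lambda_1g$ are bounded below on $\operatorname{aff}E$. Their Hessians are thus positive semidefinite, and can be diagonalized by one congruence. After completing squares, we obtain affine coordinates $t_j$ on $\operatorname{aff}E$ in which

$$
g=g_0+\sum_{j\le k}t_j^2,\qquad f=f_0+\sum_{j\le k}(\mu_jt_j^2+2a_jt_j)+\sum_{k<j\le l}t_j^2,\qquad g_0\ge0 .
$$

The remaining coordinates cannot occur linearly, because of boundedness below. For large $\lambda\in\Lambda_E$, it follows that

$$
\eta(\lambda)=f_0+\lambda g_0-\sum_{j\le k}\frac{a_j^2}{\lambda+\mu_j}.\tag{16}
$$

As $\eta(\lambda)\le\eta^*$, we have $g_0=0$ and $f_0\le\eta^*$.

Let $\pi=(t_1,\dots,t_l)$ and $E(\omega)=\{u\in E:\pi(u)=\omega\}$. For large $\lambda\in\Lambda_E$, the minimizers in $E$ form the nonempty set $E(\omega_\lambda)$, where

$$
\omega_\lambda=\Big(-\frac{a_1}{\lambda+\mu_1},\dots,-\frac{a_k}{\lambda+\mu_k},0,\dots,0\Big)=O(1/\lambda).
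$$

The polyhedron $\pi(E)$ is closed, so $E(0)\ne\emptyset$. On $E(0)$ we have $g=0$ and $f=f_0$. Hence $f_0=\eta^*$ and $E(0)\subset S$. By Hoffman's theorem, the Hausdorff distance between $E(\omega_\lambda)$ and $E(0)$ is $O(1/\lambda)$. This proves statement 3.

For each large $\lambda$, the value $\eta(\lambda)$ is given by one of the finitely many rational functions (16). Distinct rational functions have no common values at large $\lambda$. Also, $\eta$ is concave and finite there, and hence continuous. So $\eta$ eventually equals one of these functions. Deleting zero terms and merging equal poles gives statements 1 and 2. ∎

### 5.2 Proof of assertion (v)

Let $x=(0,d)$ with $0\ne d\in D$. Since $H_1x=0$, the cone $T(x)$ contains all coordinate vectors. If $(Qx)_i<0$, a small positive multiple of the $i$th coordinate vector shows that $\kappa(x)>0$.

Suppose instead that $Qx\ge0$. Since $x^TQx=0$, the vector $Qx$ vanishes on the support of $x$. For $z\in T(x)$ we then have $z^TQx\ge0$, and $h(z)=\lambda^2h(x+z/\lambda)\ge0$ for large $\lambda$. Thus $\kappa(x)=0$. This shows that (c) is equivalent to $\tau^*=0$.

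If some $\zeta(\lambda)$ is finite, Lemma 5.1 gives $\zeta(\lambda)\to\zeta^*$. Convergence in turn implies $\tau^*=0$, by (ii) with $\tau=0$.

Finally, assume $\tau^*=0$. Apply Lemma 4.2 to $\tilde\varphi(x)=\varphi(x)+x_0^2$. Its nonzero zeros in $Y$ are the vectors $(0,d)$ with $0\neq d\in D$. At these points $\nabla\tilde\varphi=\nabla\varphi$, so the corresponding function $\kappa$ vanishes. Put

$$
\eta(\lambda)=\min\{\tilde\varphi(x)+\lambda h(x):x\ge0,\ e^Tx=1\}.
$$

Lemma 4.2 (B) and compactness give $\liminf\lambda\eta(\lambda)\ge0$. Lemma 5.1 gives $\eta(\lambda)=\eta^*-\sum_j\gamma_j/(\lambda+\mu_j)$ for large $\lambda$, with $\eta^*\ge0$. Hence either $\eta^*>0$ or the sum is empty. In both cases $\eta(\lambda)\ge0$ for large $\lambda$. By homogeneity, $\zeta(\lambda)\ge\zeta^*-1$.

### 5.3 Proof of assertion (vi)

Lemma 5.1 with $P=\mathbb R^m_+$ gives the rational form and the distance bound.

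Let $E$ be the face in statement 2 of that lemma, let $J$ index its free coordinates, and take $\bar u\in E\cap S^*$. The point $\bar u$ minimizes $g$ on $\operatorname{aff}E$, so $\partial_ig(\bar u)=0$ for $i\in J$. In each pair $\{i,i+r\}$ with $i\le r$, one component of $\bar u$ is zero, and the partial derivative of $g$ in that component equals $1$. Thus $J$ omits an index from each pair. On $\operatorname{aff}E$ we therefore have $g=\|Au+b\|^2$, which gives $s\le\operatorname{rank}A$.

Since $\lambda(\zeta(\lambda)-\zeta^*)\to-\sum_j\gamma_j$, inequality (13) with $\tau=0$ gives $\sum_j\gamma_j\ge\kappa(1,u)$ for all $u\in S^*$. For the reverse inequality, take minimizers $u^k\to\hat u\in S^*$ with $\lambda_k\to\infty$, as in statement 3. By Lemma 4.2 (B),

$$
-\sum_j\gamma_j=\lim_{k\to\infty}\Phi_{\lambda_k}(1,u^k)\ge-\kappa(1,\hat u).
$$

### 5.4 Proof of assertion (vii)

We use two more classical results.

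- A symmetric matrix fails to be copositive if and only if some principal submatrix has a negative determinant and an entrywise nonnegative adjugate [8].
- A function $u^TMu+2q^Tu$ is bounded below on $\mathbb R^m_+$ if and only if $M$ is copositive and $q^Td\ge0$ whenever $d\ge0$ and $d^TMd=0$ [10].

Put $N(\lambda)=2(Q+\lambda H_1)$ and $B=(2nU)^n$. Each minor of $N(\lambda)$ is an integer polynomial in $\lambda$ whose coefficients have absolute sum at most $B$. Its sign is therefore constant on $(B,\infty)$.

Let $G$ be the lower right $m\times m$ block of $H_1$. By (v), $Q_0+\lambda G$ is copositive for large $\lambda$. By the first result above, it is copositive for all $\lambda>B$. Suppose that $\lambda>B$, $d\ge0$ and $d^T(Q_0+\lambda G)d=0$. Decreasing $\lambda$ slightly shows that $d^TGd=0$, so $d\in D$. Then $(c+\lambda A^Tb)^Td=c^Td\ge0$. By the second result, $\zeta(\lambda)$ is finite for all $\lambda>B$.

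Take a minimizer with minimal support $J$. The principal submatrix $N(\lambda)_J$ is nonsingular, since otherwise a move along its kernel would preserve the value and reduce the support. By the Schur complement formula,

$$
2\zeta(\lambda)=\min_J\frac{\det N(\lambda)_{J\cup\{0\}}}{\det N(\lambda)_J}.
$$

The minimum runs over the sets $J\subset\{1,\dots,m\}$ for which the denominator is nonzero and the stationary point of $f+\lambda g$ on the coordinate subspace $\mathbb R^J$ is nonnegative. The empty determinant is $1$.

By Cramer's rule, this family of sets does not depend on $\lambda>B$. The difference of two of the fractions has an integer numerator whose coefficients have absolute sum at most $2B^2$. So the order of the fractions is constant on $(2B^2,\infty)$, and $\zeta$ is a single rational function there. It agrees with (6) for large $\lambda$, and hence on the whole interval. ∎

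## 6 Concluding remarks

For every QOP (1) with an optimal solution, problems (4), (7) and (8) converge to $\zeta^*$ when $\epsilon\to0$ and $\liminf\lambda\epsilon>\tau^*$. The regularization can be omitted exactly when $\tau^*=0$. These results concern optimal values and solutions. They do not make the three problems easier to solve.

In computations, $\mathbb C^*$ is usually replaced by the doubly nonnegative cone, as suggested in [2] and developed in [15]. The implication from finiteness to convergence in Theorem 3.2 then fails, even under (b) and with $n=5$. Consider

$$
\text{minimize }\ u_3+u_4\quad\text{subject to }\ u\ge0,\ \ u_1+u_2=1,\ \ u_1u_2=0,\ \ u_3-u_4=u_1-u_2,
$$

for which $\zeta^*=1$. Let $X$ be doubly nonnegative with $X_{00}=1$ and $H_1\bullet X=0$. Then $X_{12}=0$ and $(b\ \ A)X=0$. It follows that

$$
X_{03}\ge X_{13}\ge X_{11},\qquad X_{04}\ge X_{24}\ge X_{22},\qquad X_{11}+X_{22}=1 .
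$$

So the constrained doubly nonnegative relaxation has the exact value $1$. However, for $0<t\le1/2$, the Gram matrix $X$ of the vectors

$$
(1,0,0),\quad(\tfrac12,\tfrac12,t),\quad(\tfrac12,-\tfrac12,t),\quad(0,\tfrac12,\tfrac1{4t}),\quad(0,-\tfrac12,\tfrac1{4t})
$$

is doubly nonnegative, with $Q\bullet X=0$ and $H_1\bullet X=5t^2$. The penalized doubly nonnegative relaxation with $\epsilon=0$ therefore has the value $0$ for every $\lambda>0$. We leave open which rules $\epsilon(\lambda)$ restore convergence for this cone.
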